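\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{center}
{\large\bf Observability of a randomly loaded beam from one sample path}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a clamped beam whose axial force and damping are driven by one white noise in time, with unknown spatial profiles of arbitrary size, of class $H^2$ and $H^1$ respectively. The profile of the axial force is assumed to have positive mean and to be nonzero at one end at least. We prove that, for every nonzero initial state of finite energy, one sample path of the bending moment at one end, over an arbitrarily short time, determines almost surely the state, the Brownian path and both profiles. We first establish an observability inequality which holds path by path, for all initial data at once, with an arbitrarily small loss of derivatives that cannot be avoided in general. We then show that the noise excites the high modes, whose common phase drift reveals the Brownian path. The reconstruction applies also to the extensible beam under a uniform random axial force. It can fail for noise of lower order.
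\end{abstract}

\section{Introduction}

Let $I=(0,1)$ and $T>0$. This paper deals with the stochastic beam equation
\begin{equation}\label{eq}
\begin{cases}
dy_t+y_{xxxx}\,dt=(b_0y+b_1y_x+b_2y_{xx}+b_3y_t)\,dB(t)&\text{in } I\times(0,T),\\
y=y_x=0&\text{on }\{0,1\}\times(0,T),\\
y(\cdot,0)=y_0,\quad y_t(\cdot,0)=y_1&\text{in } I,
\end{cases}
\end{equation}
where $B$ is a real Brownian motion, and with its \emph{boundary record}, the bending moment
\[
h(t)=y_{xx}(0,t),\qquad 0<t<T .
\]
The model case is a column with random axial force and random damping:
\begin{equation}\label{model}
dy_t+y_{xxxx}\,dt=\big((b_2y_x)_x+b_3y_t\big)\,dB(t),\qquad b_2\in H^2(I),\ b_3\in H^1(I).
\end{equation}

Zhen, He, Xu and Yang \cite{ZHXY} considered the clamped beam with right-hand side $f\,dt+g\,dB$. By a Carleman estimate, they bounded the expected energy in terms of $f$, $g$ and the mean square of the two traces $y_{xx}$, $y_{xxx}$ at one end. Related estimates are in \cite{Zh,Lu} for waves and in \cite{Yu,YZ,LW} for beams and plates. All of them are inequalities between expectations. They compare two solutions with the same coefficients and the same Brownian motion, and they use the record over the whole probability space. An observer of an actual beam has one sample of the record and does not see $B$. Often the coefficients are unknown as well.

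Recovery from a single record has been studied in other settings. For deterministic wave and heat equations with unknown coefficients and initial data, see Feizmohammadi \cite{Fe} and also \cite{CJLLT}. A one-dimensional wave equation is recovered from one white noise boundary measurement in \cite{BHKOR}. Lassas, P\"aiv\"arinta and Saksman \cite{LPS} extract statistics of a random potential from one realization by averaging over frequencies. Cialenco and Lototsky \cite{CL} obtain exact parameter estimators for diagonal parabolic equations with multiplicative noise when Fourier modes are observed. Our proof owes an idea to each of the last two papers. To our knowledge, no earlier result recovers the state of a stochastic beam from one sample of a trace when the noise is not observed.

We fix the notation. The Brownian motion lives on a filtered probability space $(\Omega,\FF,\{\FF_t\},\PP)$ satisfying the usual conditions, and $\{\FF^B_t\}$ is its own augmented filtration. The energy space is $\HH=H^2_0(I)\times L^2(I)$, with $\|(u,v)\|^2=\int_I(|u_{xx}|^2+|v|^2)dx$. Coefficients and initial data are real and deterministic. The letter $C$ stands for constants which may change at each occurrence. We always assume
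\begin{equation}\label{con1}
b=(b_0,b_1,b_2,b_3)\in H^1(I)^4,
\end{equation}
and for the reconstruction we also need
\begin{equation}\label{con2}
\int_I b_2\,dx>0,\qquad |b_2(0)|+|b_2(1)|>0 .
\end{equation}
The sign in \eqref{con2} is a normalization, since $(b,B)$ and $(-b,-B)$ give the same solution. Our main result is as follows.

\begin{theorem}[Reconstruction from One Path]\label{Th1}
For every $T>0$ there are Borel maps
\[
\Phi:L^2(0,T)\to C[0,T]\times H^1(I)^2,\qquad \Psi:L^2(0,T)\times H^1(I)^2\to C([0,T];\HH),
\]
depending on $T$ only, with the following property. If \eqref{con1} and \eqref{con2} hold and $(y_0,y_1)\in\HH\setminus\{0\}$, then the solution of \eqref{eq} satisfies, almost surely,
\[
(B,b_2,b_3)=\Phi(h),\qquad (y,y_t)=\Psi(h,b_0,b_1).
\]
In particular, for \eqref{model} under these assumptions, the Brownian path, both profiles, the initial state and the whole motion are functions of the record alone.
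\end{theorem}

\begin{remark}
No smallness, analyticity or genericity is assumed. The coefficients $b_0,b_1$ need not be known in order to find $B,b_2,b_3$. We do not recover them, so to find the state they must be known or, as in \eqref{model}, be determined by $b_2,b_3$. We do not prove a stability estimate for $\Phi$ or $\Psi$.
\end{remark}

The same maps work for a class of nonlinear beams.

\begin{corollary}\label{Cor}
Let $\sigma>0$, and let $\alpha$ be a real progressively measurable process with $\int_0^T\alpha^2dt<\infty$ a.s. Let $(y,y_t)$ be a continuous adapted $\HH$-valued mild solution of the clamped equation
\[
dy_t+y_{xxxx}\,dt=y_{xx}\,\big(\alpha(t)\,dt+\sigma\,dB(t)\big)
\]
with $(y_0,y_1)\ne0$. Then, almost surely,
\[
\Phi(h)=\Big(B+\sigma^{-1}\int_0^\cdot\alpha\,dt,\ \sigma,\ 0\Big),\qquad \Psi(h,0,0)=(y,y_t).
\]
\end{corollary}

\begin{remark}
The choice $\alpha=m(\|y_x\|^2_{L^2})$, with $m$ continuous, gives an extensible beam of the type studied in \cite{BMS}. The observer does not have to know $m$. The noise is essential here. For $\sigma=0$ and $\alpha=-10\pi^2$, every multiple of $e^{3\pi^2t}\sin^3\pi x$ is a solution with $h\equiv0$.
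\end{remark}

Solutions are understood as follows. Put
\[
A(u,v)=(v,-u_{xxxx}),\qquad G(u,v)=(0,\,b_0u+b_1u_x+b_2u_{xx}+b_3v).
\]
Then $A$, with domain $(H^4\cap H_0^2)\times H_0^2$, is skew-adjoint in $\HH$, and $G$ is bounded. For an operator $D$ we write $\wt D(t)=e^{-tA}De^{tA}$.

\begin{definition}
A continuous adapted $\HH$-valued process $Y=(y,y_t)$ solves \eqref{eq} with datum $Y_0=(y_0,y_1)$ if $Z(t)=e^{-tA}Y(t)$ satisfies
\begin{equation}\label{Z}
Z(t)=Y_0+\int_0^t\wt G(r)Z(r)\,dB(r).
\end{equation}
\end{definition}

The first step towards Theorem \ref{Th1} is an observability inequality with one trace and no expectation. Its exceptional set does not depend on the initial datum, which is what allows the record to be inverted once $B$ is known. Let $\HH_\eps=H_0^{2-\eps}(I)\times H^{-\eps}(I)$.

\begin{theorem}[Pathwise Observability Inequality]\label{Th2}
Let \eqref{con1} hold, $T>0$ and $0<\eps<1/2$. There is an $\FF_T^B$-measurable random bounded operator $\OO:\HH_\eps\to H^{-1}(0,T)$ such that $h=\OO Y_0$ a.s.\ for each $Y_0\in\HH$. For almost every $\omega$ there is $C(\omega)<\infty$ such that
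\begin{equation}\label{obs}
\|X\|^2_{\HH_\eps}\le C(\omega)\int_0^T|(\OO(\omega)X)(t)|^2dt\qquad\text{for all }X\in\HH_\eps ,
\end{equation}
the integral being $+\infty$ if $\OO(\omega)X\notin L^2(0,T)$. In particular, each solution of \eqref{eq} satisfies
\[
\|y_0\|_{H^{2-\eps}}^2+\|y_1\|_{H^{-\eps}}^2\le C(\omega)\int_0^Ty_{xx}^2(0,t)\,dt<\infty\quad\text{a.s.}
\]
\end{theorem}

The loss $\eps$ cannot be removed, and \eqref{con2} cannot simply be dropped.

\begin{theorem}[Counterexamples]\label{Th3}
Let $T>0$.

\emph{(i)} Let $b_2=\sigma>0$ be constant and $b_0=b_1=b_3=0$. There is a sequence of data with the same positive energy whose records $h_n$ satisfy $\inf_n\|h_n\|_{L^2(0,T)}=0$ a.s.

\emph{(ii)} Let $b_0=1$ and $b_1=b_2=b_3=0$. No Borel function of $h$ equals $Y_0$ a.s.\ for every $Y_0\in\HH\setminus\{0\}$.
\end{theorem}

\begin{remark}
The mechanism behind Theorem \ref{Th1} is the following. The gaps between the frequencies of a beam tend to infinity, so a short piece of the record gives the amplitude of every high mode. The term $b_2y_{xx}\,dB$ does not vanish at a clamped end, so it excites these modes at once, however smooth the datum is. The same term turns all their phases by the common angle $\frac12B(t)\int_Ib_2\,dx$. Its other effects are as large, but they oscillate and disappear in an average over many frequency bands.
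\end{remark}

Section \ref{sec2} contains spectral facts and the regularity of the trace. Section \ref{sec3} gives two identities for the record. Theorem \ref{Th2} is proved in Section \ref{sec4}. The high frequency estimates of Section \ref{sec5} lead to Theorem \ref{Th1} and Corollary \ref{Cor} in Section \ref{sec6}. Section \ref{sec7} is devoted to Theorem \ref{Th3}.

\section{Existence and Regularity}\label{sec2}

Since $\wt G$ is uniformly bounded, Picard iteration and the Burkholder--Davis--Gundy (BDG) inequality give a unique solution of \eqref{Z}. It is adapted to $\{\FF_t^B\}$, and
\begin{equation}\label{mom}
\E\sup_{t\le T}\|Z(t)\|^p\le C_p\|Y_0\|^p,\qquad 2\le p<\infty .
\end{equation}

We recall the classical modes of the clamped beam. Let $\kappa_1<\kappa_2<\cdots$ be the positive roots of $\cos\kappa\cosh\kappa=1$, so that $\kappa_n=(n+\frac12)\pi+O(e^{-\pi n})$. The functions
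\[
\phi_n(x)=\cosh\kappa_nx-\cos\kappa_nx-\frac{\cosh\kappa_n-\cos\kappa_n}{\sinh\kappa_n-\sin\kappa_n}\,(\sinh\kappa_nx-\sin\kappa_nx)
\]
form an orthonormal basis of $L^2(I)$. They satisfy $\phi_n''''=\kappa_n^4\phi_n$, $\phi_n''(0)=2\kappa_n^2$ and
\begin{equation}\label{phi}
\phi_n(x)=\sin\kappa_nx-\cos\kappa_nx+e^{-\kappa_nx}-(-1)^ne^{-\kappa_n(1-x)}+O(e^{-n})\quad\text{in }C^3(\bar I).
\end{equation}
We complexify all spaces, with inner products linear in the first argument, and put
\[
e_{\pm n}=2^{-1/2}(\kappa_n^{-2}\phi_n,\ \pm i\phi_n),\qquad \mu_{\pm n}=\pm\kappa_n^2 .
\]
From now on $n,m$ range over $\mathbb Z\setminus\{0\}$. The $e_n$ form an orthonormal basis of $\HH$, $Ae_n=i\mu_ne_n$, and for some $c>0$
\begin{equation}\label{gap}
|\mu_n-\mu_m|\ge c\,|n-m|\,(|n|+|m|).
\end{equation}
We write $X_n=\langle X,e_n\rangle$ and $D_{nm}=\langle De_m,e_n\rangle$. Thus $\wt D_{nm}(t)=D_{nm}e^{i(\mu_m-\mu_n)t}$, and $X_{-n}=\overline{X_n}$ for real $X$.

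By interpolation \cite{LM}, for $0<\eps<1/2$ and for $\eps=1$ the norm of $\HH_\eps$ is equivalent to $(\sum|n|^{-2\eps}|X_n|^2)^{1/2}$. We use the latter norm, for which $e^{tA}$ is unitary. For $\eps<1/2$ the operator $G$ is bounded on $\HH_\eps$, because $\partial_x^2$ maps $H_0^{2-\eps}$ to $H^{-\eps}$ and $H^1$ functions are multipliers of $H^{-\eps}$.

\begin{lemma}\label{LG}
Let $\beta_k=\frac12\int_I(b_3+ib_2)\cos(k\pi x)\,dx$. Then
\begin{gather}
|G_{nm}|\le \frac{C}{1+||n|-|m||},\label{G1}\\
G_{n,n+k}=\beta_k+O(1/n)\quad\text{as }n\to+\infty,\text{ for each }k\in\mathbb Z.\label{G2}
\end{gather}
If $X=(u,v)$ is a finite combination of the $e_m$, then, as $|n|\to\infty$,
\begin{equation}\label{G3}
\pi n\,(GX)_n=-i\sqrt2\,\big(b_2(0)u''(0)-(-1)^nb_2(1)u''(1)\big)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Take $n,m>0$; the other signs only change signs of terms. We have
\[
G_{nm}=\frac12\int_I\big(b_3\phi_m-i\kappa_m^{-2}(b_2\phi_m''+b_1\phi_m'+b_0\phi_m)\big)\phi_n\,dx .
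\]
Each $\kappa_m^{-j}\phi_m^{(j)}$ is a combination, with bounded coefficients, of $e^{\pm i\kappa_mx}$, $e^{-\kappa_mx}$ and $e^{-\kappa_m(1-x)}$. The product of two such functions, of indices $m$ and $n$, is an exponential bounded by $1$ on $I$ whose rate has modulus at least $|\kappa_n-\kappa_m|$. One integration by parts gives \eqref{G1}.

Let $m=n+k$. The terms with $b_0$, $b_1$ or a real exponential from \eqref{phi} contribute $O(1/n)$. Up to this error, what remains is
\[
\frac12\int_I(b_3+ib_2)\big(\cos(\kappa_m-\kappa_n)x-\sin(\kappa_m+\kappa_n)x\big)dx=\beta_k+O(1/n).
\]
Finally, for $g\in H^1(I)$, \eqref{phi} and the Riemann--Lebesgue lemma give
\[
\kappa_n\int_Ig\phi_n\,dx=\kappa_n^{-3}\Big([g\phi_n''']_0^1-\int_Ig'\phi_n'''dx\Big)=2\big(g(0)-(-1)^ng(1)\big)+o(1).
\]
Taking for $g$ the second component of $GX$, we obtain \eqref{G3}.
\end{proof}

\begin{lemma}\label{LI}
Let $U(t)=U(0)+\int_0^t\dot U\,dB$ be an $\HH$-valued martingale, and let $(v_m)$ be a bounded sequence in a Hilbert space $K$. For $2\le p<\infty$ and $(s,s+\delta)\subset(0,T)$,
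\[
\Big\|\sum_me^{i\mu_mt}U_m(t)v_m\Big\|_{L^p(\Omega;L^2(s,s+\delta;K))}\le C\delta^{1/8}\sup_m\|v_m\|\;\|U(T)\|_{L^p(\Omega;\HH)} .
\]
\end{lemma}

\begin{proof}
It suffices to treat finite sums. For $n\ne m$,
\[
\Big|\int_s^{s+\delta}e^{i(\mu_m-\mu_n)t}dt\Big|\le\min\Big\{\delta,\frac2{|\mu_m-\mu_n|}\Big\}\le\frac{2\delta^{1/4}}{|\mu_m-\mu_n|^{3/4}},
\]
and $\sum_{n\ne m}|\mu_m-\mu_n|^{-3/2}<\infty$ by \eqref{gap}. Hence, for $w_m\in K$,
\begin{equation}\label{ing}
\int_s^{s+\delta}\Big\|\sum_m e^{i\mu_mt}w_m\Big\|^2dt\le C\delta^{1/4}\sum_m\|w_m\|^2 .
\end{equation}
As an element of $L^2(s,s+\delta;K)$, the sum in the statement equals
\[
\sum_me^{i\mu_mt}U_m(0)v_m+\int_0^T\Big(1_{\{t>r\}}\sum_me^{i\mu_mt}\dot U_m(r)v_m\Big)dB(r).
\]
Apply the BDG inequality in that space, then \eqref{ing}, and then the reverse BDG inequality and Doob's inequality to $U$.
\end{proof}

By Lemma \ref{LI} and \eqref{phi}, the series
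\[
y_{xx}(x,t)=2^{-1/2}\sum_me^{i\mu_mt}Z_m(t)\,\kappa_{|m|}^{-2}\phi_{|m|}''(x)
\]
converges in $L^2(\Omega\times(0,T))$, uniformly in $x\in\bar I$. So $x\mapsto y_{xx}(x,\cdot)$ is continuous with values in that space. The traces at both ends are therefore defined, and
\begin{equation}\label{h}
h(t)=\sqrt2\sum_me^{i\mu_mt}Z_m(t).
\end{equation}

\begin{lemma}\label{LU}
Let $(c_m)$ grow at most polynomially. If the distribution $\sum c_me^{i\mu_mt}$ vanishes on a nonempty open interval, then all $c_m$ vanish.
\end{lemma}

\begin{proof}
Since the $\mu_m$ are distinct and their gaps tend to infinity, the Ingham--Haraux theorem \cite{Ha,KL} gives $\sum|c_m|^2\le C_J\int_J|\sum c_me^{i\mu_mt}|^2dt$ for every bounded interval $J$ of positive length and all $c\in\ell^2$. The general case follows by convolution with a test function of small support, whose Fourier transform can be taken nonzero at any given $\mu_m$.
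\end{proof}

\section{Identities for the boundary record}\label{sec3}

The first identity expresses the amplitudes of the modes through the record. Fix $\chi\in C_0^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. For $(s,s+\delta)\subset(0,T)$ put
\[
\Pi_n^{s,\delta}h=\frac1{\sqrt2\,\delta}\int\chi\Big(\frac{t-s}\delta\Big)e^{-i\mu_nt}h(t)\,dt,\qquad
V_{nm}(r)=\frac1\delta\int_r^\infty\chi\Big(\frac{t-s}\delta\Big)e^{i(\mu_m-\mu_n)t}dt .
\]

\begin{lemma}\label{LD}
Almost surely,
\begin{equation}\label{dem}
\Pi_n^{s,\delta}h=\sum_mV_{nm}(s)Z_m(s)+\int_s^{s+\delta}\sum_mV_{nm}(r)\,dZ_m(r).
\end{equation}
Moreover $V_{nn}(s)=1$, $0\le V_{nn}\le1$, $V_{nm}(r)=0$ for $r\ge s+\delta$, and
\begin{equation}\label{V}
|V_{nm}(r)|\le\frac{C}{\delta\,|n-m|\,(|n|+|m|)}\qquad(m\ne n).
\end{equation}
\end{lemma}

\begin{proof}
An integration by parts and \eqref{gap} give \eqref{V}. Insert $Z_m(t)=Z_m(s)+\int_s^tdZ_m$ in a partial sum of \eqref{h} and exchange the integrals. The rows of $V$ are square summable, uniformly in $r$, so we can pass to the limit in $L^2(\Omega)$.
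\end{proof}

The second identity represents the record by a random operator. Fix $\eps\in(0,1/2)$ and let $\mathcal S_p$ denote the Schatten class. For $2\le p<\infty$ this space is $2$-uniformly smooth \cite{BCL}. Therefore It\^o integrals with values in $\mathcal S_p$ are defined and continuous, and
\begin{equation}\label{Mtype}
\E\sup_{t\le T}\Big\|\int_0^t\Xi\,dB\Big\|_{\mathcal S_p}^2\le C_p\,\E\int_0^T\|\Xi\|_{\mathcal S_p}^2dt ;
\end{equation}
see \cite{Br}. This tool was applied to linear stochastic flows by Goldys and Peszat \cite{GP}.

\begin{lemma}\label{LS}
Let $2\le p<\infty$, let $K$ be a separable Hilbert space and $V\in L^2(0,T;\mathcal S_p(\HH_\eps,K))$. There is a continuous $\mathcal S_p$-valued $\{\FF^B_t\}$-martingale $\mathcal I_V$, starting at $0$, such that $\mathcal I_V(t)Y_0=\int_0^tV\,dZ$ a.s.\ for each $Y_0\in\HH$. In $L^2(\Omega;C([0,T];\mathcal S_p))$, its component in the $k$-th Wiener chaos has norm at most $C^k/\sqrt{(k-1)!}$, and $\mathcal I_V$ depends continuously on $b\in H^1(I)^4$.
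\end{lemma}

\begin{proof}
Define
\[
\mathcal I_V(t)=\sum_{k\ge1}\int_{0<r_1<\dots<r_k<t}V(r_k)\wt G(r_k)\cdots\wt G(r_1)\,dB(r_1)\cdots dB(r_k).
\]
The kernels are deterministic, with $\mathcal S_p$ norm at most $\|V(r_k)\|_{\mathcal S_p}\|G\|_{\mathcal L(\HH_\eps)}^k$. Using \eqref{Mtype} $k$ times gives the stated bound, locally uniformly in $b$. Each term is a bounded multilinear function of $G$, which gives the continuity in $b$. The identity is the Picard expansion of \eqref{Z}.
\end{proof}

Put $(L(r)X)(t)=\sqrt2\,1_{\{t>r\}}\sum_me^{i\mu_mt}X_m$. An integration by parts gives $\|L(r)e_m\|_{H^{-1}(0,T)}\le Cm^{-2}$. So $L(r)$ is Hilbert--Schmidt from $\HH_1$, and hence from $\HH_\eps$, to $H^{-1}(0,T)$, uniformly in $r$. The embedding $\iota:\HH_\eps\to\HH_1$ is Hilbert--Schmidt too. We define the random Hilbert--Schmidt operators
\begin{equation}\label{O}
\OO=L(0)+\mathcal I_L(T),\qquad \mathcal Z(t)=\iota+\mathcal I_\iota(t).
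\end{equation}
By \eqref{Z} and \eqref{h}, for each $Y_0\in\HH$ we have $h=\OO Y_0$ and $Z=\mathcal ZY_0$ a.s.

We also need a conditional form of the zero--one law for analytic Wiener functionals (compare \cite[Section 5.10]{Bo}).

\begin{lemma}\label{L01}
Let $F\in L^2(\Omega,\FF_T^B;K)$, with $K$ a separable Hilbert space. Suppose that its chaos components satisfy $\sum_kR^k\|F_k\|_{L^2}<\infty$ for all $R>0$. Let $0\le s<T$, and let $M$ be a strongly $\FF^B_s$-measurable random bounded operator on $K$. Then $\{MF=0\}\in\FF_s^B$.
\end{lemma}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be the Wiener integrals of a real orthonormal basis of $L^2(s,T)$. Fix $j$ and expand $F=\sum_lc_lH_l(\xi_j)$ in normalized Hermite polynomials. The $c_l$ are functions of $B|_{[0,s]}$ and $(\xi_i)_{i\ne j}$, and $\|c_l\|_{L^2}\le\sum_{k\ge l}\|F_k\|_{L^2}$. The three-term recurrence gives $|H_l(z)|\le(1+|z|)^l$. Hence $z\mapsto\sum_lMc_lH_l(z)$ is a.s.\ entire. It vanishes identically or on a countable set, and it is independent of $\xi_j$. So $\{MF=0\}$ coincides a.s.\ with $\{Mc_l=0\text{ for all }l\}$.

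Thus the indicator of $\{MF=0\}$ is unchanged when $\xi_j$ is integrated out, for any $j$. Integrating out $\xi_1,\dots,\xi_j$ and letting $j\to\infty$, we find that it equals its conditional expectation given $\FF_s^B$.
\end{proof}

\section{Proof of the observability inequality (Theorem \ref{Th2})}\label{sec4}

\begin{proof}[Proof of Theorem \ref{Th2}]
\emph{Step 1. An estimate with a compact remainder.} We read each mode on its own time window. Let $\delta_n=T|n|^{-\eps}$ and $\Pi h=\sum_n(\Pi_n^{0,\delta_n}h)e_n$. The Gram matrix of the functions $\chi(t/\delta_n)e^{i\mu_nt}$ has bounded diagonal. Its other entries are $O(|\mu_n-\mu_m|^{-1})$, hence square summable. Since $|n|^{-\eps}/\delta_n=1/T$, it follows that $\Pi:L^2(0,T)\to\HH_\eps$ is bounded.

Let $V(r)$ be the matrix whose $n$-th row is that of Lemma \ref{LD} with $s=0$ and $\delta=\delta_n$. In the orthonormal basis $(|n|^\eps e_n)$ of $\HH_\eps$, its off-diagonal entries are at most $C|m|^{\eps-1}|n-m|^{-1}$ by \eqref{V}. As $\eps<1/2$, they form a Hilbert--Schmidt operator, uniformly in $r$. In particular $V(0)-\mathrm{Id}$ is compact. The diagonal entries of $V(r)$ lie in $[0,1]$ and vanish for $|n|\ge(T/r)^{1/\eps}$. With $p=4/\eps$ we obtain
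\[
\|V(r)\|^2_{\mathcal S_p}\le C+C(T/r)^{1/2},
\]
which is integrable. By Lemma \ref{LS}, $\mathcal K=V(0)-\mathrm{Id}+\mathcal I_V(T)$ is a.s.\ compact on $\HH_\eps$.

By \eqref{dem}, outside one null set we have $\Pi_n^{0,\delta_n}\OO X=(X+\mathcal KX)_n$ for all $n$ and all basis vectors $X=e_m$. Both sides are continuous in $X\in\HH_\eps$, so this holds for all $X$. Consequently, a.s.,
\begin{equation}\label{semi}
\|X\|_{\HH_\eps}\le C\|\OO X\|_{L^2(0,T)}+\|\mathcal KX\|_{\HH_\eps}\qquad\text{for all }X\in\HH_\eps .
\end{equation}
The same argument works on each interval $(0,s)$. Hence the spaces
\[
\mathcal N_s=\{X\in\HH_\eps:\ \OO X=0\text{ on }(0,s)\},\qquad 0<s\le T,
\]
which decrease with $s$, are a.s.\ all of finite dimension.

\emph{Step 2. $\OO$ is a.s.\ injective.} Fix rationals $0<s<t<T$. Let $\OO_s$ and $F$ be obtained from $\OO$ by restricting its values to $(0,s)$ and to $(s,t)$. By \eqref{O}, $\OO_s$ is $\FF_s^B$-measurable. So is the orthogonal projection $Q$ onto $\mathcal N_s$, which is the strong limit of $(\mathrm{Id}+l\,\OO_s^*\OO_s)^{-1}$ as $l\to\infty$.

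Apply Lemma \ref{L01} in $K=\mathcal S_2(\HH_\eps,H^{-1}(s,t))$, with $M$ the right multiplication by $Q$. It shows that $E=\{FQ=0\}$ belongs to $\FF_s^B$. Therefore
\[
1_E\,\E(F\,|\,\FF_s^B)\,Q=\E(1_EFQ\,|\,\FF_s^B)=0 .
\]
On the other hand, \eqref{O} gives
\[
\E(F\,|\,\FF_s^B)X=\sqrt2\sum_me^{i\mu_m\cdot}\,(\mathcal Z(s)X)_m\quad\text{on }(s,t).
\]
By Lemma \ref{LU}, $\mathcal Z(s)$ vanishes on $\mathcal N_s$ a.s.\ on $E$. Note that $E$ contains the event $\{\mathcal N_s=\mathcal N_t\}$.

Now fix $\omega$ outside the null sets obtained for all rational pairs, and let $X\in\mathcal N_T$. The function $s\mapsto\dim\mathcal N_s$ is monotone and integer valued. So there are arbitrarily small rationals $s<t$ with $\mathcal N_s=\mathcal N_t$. For these, $X\in\mathcal N_s$ gives $\mathcal Z(s)X=0$. Since $\mathcal Z$ is continuous and $\mathcal Z(0)=\iota$, we get $X=0$.

\emph{Step 3. Removing the remainder.} This is the usual compactness--uniqueness argument. Fix $\omega$ as above. If \eqref{obs} fails, there are unit vectors $X^j\in\HH_\eps$ with $\OO X^j\to0$ in $L^2(0,T)$. By Step 2, $X^j\to0$ weakly. Hence $\mathcal KX^j\to0$ strongly, which contradicts \eqref{semi}.
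\end{proof}

\section{High frequency estimates}\label{sec5}

In this section $Y_0\in\HH$ is real. Constants may depend on $T$, $b$ and an upper bound for $\|Y_0\|$, but not on the integer $N\ge2$.

Fix $\psi\in C_0^\infty(1,2)$ with $0\le\psi\le1$ and $\psi\not\equiv0$. Put $P_Ne_n=\psi(|n|/N)e_n$ and $P_N^+e_n=\psi(n/N)e_n$. If the entries of an operator $D$ satisfy the bound \eqref{G1}, then
\begin{equation}\label{comm}
|[P_N,D]_{nm}|\le\frac{C}{N+||n|-|m||},\qquad\text{hence}\qquad\sup_m\|[P_N,D]e_m\|\le CN^{-1/2}.
\end{equation}
We normalize the band of modes $|n|\sim N$ by setting
\[
a_N=\big(\|P_NY_0\|^2+N^{-1}\big)^{1/2},\qquad X_N=a_N^{-1}P_NZ,\qquad R_N=[P_N,G].
\]
Then $\|X_N(0)\|\le1$, $a_N^{-1}\le N^{1/2}$, and
\begin{equation}\label{XN}
dX_N=(\wt GX_N+r_N)\,dB,\qquad r_N(t)=a_N^{-1}e^{-tA}R_NY(t).
\end{equation}
Lemma \ref{LI} with $U=Z$ and $v_m=[P_N,D]e_m$, together with \eqref{mom} and \eqref{comm}, gives
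\begin{equation}\label{rN}
\big\|a_N^{-1}[P_N,D]Y\big\|_{L^4(\Omega;L^2(s,s+\delta;\HH))}\le C\delta^{1/8}.
\end{equation}
This bounds $r_N$ in particular. By the BDG and Gronwall inequalities,
\begin{equation}\label{XB}
\E\sup_{t\le T}\|X_N(t)\|^4\le C .
\end{equation}

We first show that each band can be read from the record. Extend $h$ by zero and put
\[
\widehat Z_N(t)=\sum_n\psi(n/N)\,(\Pi_n^{t,\delta}h)\,e_n,\qquad\delta=N^{-1/4}.
\]

\begin{lemma}\label{Lread}
If $0\le t\le T-N^{-1/4}$, then $\|\widehat Z_N(t)-P_N^+Z(t)\|_{L^2(\Omega;\HH)}\le CN^{-1/32}a_N$.
\end{lemma}

\begin{proof}
Use \eqref{dem} with $s=t$. By \eqref{V}, the off-diagonal part of the matrix $\psi(n/N)V_{nm}(r)$ has absolute row and column sums at most $C\log N/(\delta N)$. By Schur's test and \eqref{mom}, it contributes at most $CN^{-3/4}\log N\le CN^{-1/32}a_N$. The diagonal part gives $P_N^+Z(t)$ and a stochastic integral. By \eqref{XN}--\eqref{XB}, the norm of the latter is at most
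\[
a_N\Big(\E\int_t^{t+\delta}\|\wt GX_N+r_N\|^2dr\Big)^{1/2}\le Ca_N\delta^{1/8}.\qedhere
\]
\end{proof}

Next we show that the noise fills every band.

\begin{lemma}\label{Lfill}
Let $Y_0\ne0$ and $|b_2(0)|+|b_2(1)|>0$. For each $s\in(0,T]$,
\[
\lim_{\eta\downarrow0}\ \limsup_{N\to\infty}\ \PP\big(N\|P_NZ(s)\|^2\le\eta\big)=0 .
\]
\end{lemma}

\begin{proof}
Let $c_\psi=4\pi^{-2}\int\psi(\xi)^2\xi^{-2}d\xi$ and
\[
q=c_\psi\int_0^s\big(b_2(0)^2y_{xx}^2(0,t)+b_2(1)^2y_{xx}^2(1,t)\big)dt .
\]
The reflection $x\mapsto1-x$ preserves the form of \eqref{eq}, so Theorem \ref{Th2} applies at both ends. Hence $q>0$ a.s. We claim that, in probability,
\begin{equation}\label{two}
N\int_0^s\|R_NY\|^2dt\to q,\qquad\int_0^s|\langle X_N,r_N\rangle|^2dt\to0 .
\end{equation}

Let $Y^M$ be the projection of $Y$ onto the modes $|m|\le M$. By Lemma \ref{LI} and \eqref{comm},
\[
\sup_NN\,\E\int_0^s\|R_N(Y-Y^M)\|^2dt\le C\,\E\|Y(T)-Y^M(T)\|^2\to0\qquad(M\to\infty).
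\]
The traces of $Y^M$ converge to those of $Y$ in $L^2(\Omega\times(0,T))$. In view of \eqref{XB}, it is therefore enough to prove \eqref{two} with $Y$ replaced by $Y^M$ in $R_NY$, $q$ and $r_N$, for fixed $M$.

For $N>M$ we have $R_NY^M=P_NGY^M$. The first limit then follows from \eqref{G3} by a Riemann sum, in which the cross terms with $(-1)^n$ cancel. For the second limit, write
\[
\langle X_N,a_N^{-1}e^{-tA}R_NY^M\rangle=\sum_{|m|\le M}\overline{Y_m(t)}\ a_N^{-1}\sum_ne^{i\mu_nt}(X_N(t))_n\overline{(R_N)_{nm}} .
\]
By Lemma \ref{LI} with $U=X_N$ and by \eqref{comm}, each inner sum is $O(1/N)$ in $L^2(\Omega\times(0,T))$. Since $a_N^{-1}\le N^{1/2}$, this proves \eqref{two}.

Put $u=\|X_N\|^2$, $\zeta=2\operatorname{Re}\langle X_N,r_N\rangle$ and $\theta=2\operatorname{Re}\langle X_N,\wt GX_N\rangle/u$, with $\theta=0$ where $u=0$. Then $|\theta|\le2\|G\|$ and
\[
du=(\theta u+\zeta)\,dB+\|\wt GX_N+r_N\|^2dt .
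\]
Let $d\Lambda=\Lambda\big((\theta^2+\|G\|^2)\,dt-\theta\,dB\big)$ with $\Lambda(0)=1$. The variables $\sup_t\Lambda$ and $\sup_t\Lambda^{-1}$ are bounded in probability, uniformly in $N$. By It\^o's formula,
\[
d(\Lambda u)=\Lambda\big(\|\wt GX_N+r_N\|^2+\|G\|^2u\big)dt+\Lambda\zeta\,(dB-\theta\,dt).
\]
The first bracket is at least $\frac12\|r_N\|^2$. The integral of the last term over $(0,s)$ tends to zero in probability by \eqref{two}. With $\nu_N=1/(Na_N^2)\in(0,1]$, we have $u(0)=1-\nu_N$ and $\int_0^s\|r_N\|^2dt=\nu_N(q+o(1))$, where $o(1)$ is meant in probability. Hence
\[
\Lambda(s)u(s)\ge\min\Big\{1,\ \frac q2\inf_t\Lambda\Big\}-o(1).
\]
As $q>0$ a.s.\ and $N\|P_NZ(s)\|^2\ge u(s)$, the lemma follows.
\end{proof}

Finally, we show that the nonresonant interactions in widely separated bands are almost orthogonal. From now on
\[
N_j=2^{32^j},\qquad j\ge1,
\]
and $\|\cdot\|_*$ is the norm of $L^2(\Omega\times(0,T))$.

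\begin{lemma}\label{Lav}
Let $D$ be a bounded operator on $\HH$ whose entries satisfy the bound \eqref{G1} and $D_{nn}=O(1/n)$ as $n\to+\infty$. Let $W_N(t)=W_N(0)+\int_0^t\dot W_N\,dB$, where $W_N(0)$ and $\dot W_N(t)$ are deterministic vectors of $\HH$ of norm at most $1$. Put
\[
\rho_N(t)=a_N^{-1}\langle P_N^+\wt D(t)Z(t),W_N(t)\rangle .
\]
Then $\|\sum_{j\le J}\rho_{N_j}\|_*\le C\sqrt J$ for all $J\ge1$, where $C$ depends also on $D$.
\end{lemma}

\begin{proof}
We have $|\rho_N|\le\|W_N\|\big(\|D\|\|X_N\|+a_N^{-1}\|[P_N,D]Y\|\big)$. So $\|\rho_N\|_*\le C$ by \eqref{rN}, \eqref{XB} and H\"older's inequality.

Delete from $P_N^+\wt D(t)$ the entries with $m=n$ and those with $|m|>N^3$, and call the remaining matrix $M(t)$. The first deleted part has operator norm $O(1/N)$, and the second has Hilbert--Schmidt norm $O(1/N)$. Thus $\rho_N'=a_N^{-1}\langle MZ,W_N\rangle$ satisfies $\|\rho_N-\rho_N'\|_*\le CN^{-1/2}$.

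Since $\|M\|\le C$ and $\|dM/dt\|=\|[M,A]\|\le CN^6$, \eqref{mom} and the BDG inequality give
\begin{equation}\label{hi}
\|\rho_N'(t)-\rho_N'(t')\|_{L^2(\Omega)}\le CN^{1/2}\big(N^6|t-t'|+|t-t'|^{1/2}\big).
\end{equation}
Let $M^\flat$ be the primitive of $M$ obtained by dividing each entry by $i(\mu_m-\mu_n)$. By \eqref{gap}, its entries are at most $CN^{-1}(1+||n|-|m||)^{-2}$. So $\|M^\flat\|\le C/N$ by Schur's test. It\^o's formula gives
\[
\langle MZ,W_N\rangle\,dt=d\langle M^\flat Z,W_N\rangle-\big(\langle M^\flat\wt GZ,W_N\rangle+\langle M^\flat Z,\dot W_N\rangle\big)dB-\langle M^\flat\wt GZ,\dot W_N\rangle\,dt ,
\]
and therefore
\begin{equation}\label{lo}
\Big\|\int_t^{t'}\rho_N'\,dr\Big\|_{L^2(\Omega)}\le CN^{-1/2}.
\end{equation}

Divide $(0,T)$ into $N_j^{1/4}$ equal intervals, and let $Q_j$ be the operator of averaging in $t$ over these intervals. The partitions are nested, so the $Q_j$ are increasing orthogonal projections in $L^2(\Omega\times(0,T))$. Note that $N_{j+1}^{1/4}=N_j^8$. From \eqref{lo} and \eqref{hi},
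\[
\|Q_j\rho_{N_j}'\|_*\le CN_j^{-1/4},\qquad\|(\mathrm{Id}-Q_{j+1})\rho_{N_j}'\|_*\le CN_j^{-3/2}.
\]
Hence $\rho_{N_j}$ differs from $(Q_{j+1}-Q_j)\rho_{N_j}'$ by an error whose norm is summable in $j$. The latter functions are mutually orthogonal and have bounded norms.
\end{proof}

\section{Proof of the reconstruction (Theorem \ref{Th1} and Corollary \ref{Cor})}\label{sec6}

For $k\ge1$ define the shift $\Sigma_k$ by $\Sigma_ke_{n+k}=e_n$ for $n\ge1$, and $\Sigma_ke_m=0$ for $m\le k$. On finite combinations of the $e_m$ define
\[
M_0(s,t)=\mathrm{Id},\qquad M_k(s,t)=\int_s^t\wt\Sigma_k(r)\,dB(r).
\]
Thus $M_k(s,t)$ is a weighted shift with weights $\int_s^te^{i(\mu_{n+k}-\mu_n)r}dB(r)$. After an integration by parts, these weights are continuous functions of the path $B$. For $0\le s\le t<T$ and $k\ge0$ put
\[
\Gamma_N^k(s,t)=\frac{\langle P_N^+Z(t),M_k(s,t)P_N^+Z(s)\rangle}{2\|P_N^+Z(s)\|^2+N^{-1}},\qquad
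\widehat\Gamma_N^k(s,t)=\frac{\langle\widehat Z_N(t),M_k(s,t)\widehat Z_N(s)\rangle}{2\|\widehat Z_N(s)\|^2+N^{-1}} .
\]
Our statistics are the averages
\[
S_l^k(s,t)=\frac1{l^2}\sum_{j=1}^{l^2}\widehat\Gamma_{N_j}^k(s,t),\qquad l\ge1 .
\]
Here $S_l^0$ is an explicit function of $h$, and $S_l^k$ is an explicit function of $h$ and $B$. Neither involves $b$ or $Y_0$. Let
\[
\mathcal E(t)=\exp\big(\beta_0B(t)-\tfrac12\beta_0^2t\big),\qquad z_0(s,t)=\frac{\mathcal E(t)}{\mathcal E(s)},\qquad z_k(s,t)=\beta_k\,(t-s)\,z_0(s,t)\quad(k\ge1).
\]

\begin{lemma}\label{Lmain}
Under the assumptions of Theorem \ref{Th1}, for $0<s<t<T$ and $k\ge0$, almost surely
\begin{equation}\label{key}
\lim_{l\to\infty}\big(S_l^k(s,t)-z_k(s,t)\,S_l^0(s,s)\big)=0,\qquad\limsup_{l\to\infty}S_l^0(s,s)>0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1. Averaging from time zero.} In Steps 1 and 2 we take $s=0$ and any real $Y_0\in\HH$. Since $\|P_NY_0\|^2=2\|P_N^+Y_0\|^2$, the denominator of $\Gamma_N^k(t):=\Gamma_N^k(0,t)$ is $a_N^2$. Let $x_N=a_N^{-1}P_N^+Y_0$ and $W_N^k(t)=\int_0^t\wt\Sigma_kx_N\,dB$. Then
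\[
\Gamma_N^0=a_N^{-1}\langle P_N^+Z,x_N\rangle,\qquad\Gamma_N^k=a_N^{-1}\langle P_N^+Z,W_N^k\rangle\quad(k\ge1).
\]
Write $\rho_N[D,W]$ for the process in Lemma \ref{Lav}. By It\^o's formula,
\begin{equation}\label{Ga0}
d\Gamma_N^0=\big(\beta_0\Gamma_N^0+\rho_N[G-\beta_0,x_N]\big)dB
\end{equation}
and, for $k\ge1$,
\[
a_N\,d\Gamma_N^k=\big(\langle P_N^+\wt GZ,W_N^k\rangle+\langle\wt\Sigma_k^*P_N^+Z,x_N\rangle\big)dB+\langle\wt\Sigma_k^*P_N^+\wt GZ,x_N\rangle\,dt .
\]
We have $\|[\Sigma_k^*,P_N^+]\|\le Ck/N$. So, up to integrands of norm $O(N^{-1/2})$ in $\|\cdot\|_*$,
\begin{equation}\label{Gak}
\begin{aligned}
d\Gamma_N^k={}&\big(\beta_0\Gamma_N^k+\rho_N[G-\beta_0,W_N^k]+\rho_N[\Sigma_k^*,x_N]\big)dB\\
&+\big(\beta_k\Gamma_N^0+\rho_N[\Sigma_k^*G-\beta_k,x_N]\big)dt .
\end{aligned}
\end{equation}
Note that $(\Sigma_k^*G)_{nm}=G_{n-k,m}$ for $n>k$, and that the other rows vanish. By \eqref{G1} and \eqref{G2}, Lemma \ref{Lav} applies to $G-\beta_0$, $\Sigma_k^*$ and $\Sigma_k^*G-\beta_k$.

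Average \eqref{Ga0} and \eqref{Gak} over $N=N_1,\dots,N_J$. The averaged error terms are $O(J^{-1/2})$ in $\|\cdot\|_*$. Without them we have the linear system
\[
dz_0=\beta_0z_0\,dB,\qquad dz_k=\beta_0z_k\,dB+\beta_kz_0\,dt,
\]
whose solution with initial value $(1,0)$ is $(z_0(0,t),z_k(0,t))$. Gronwall's inequality gives
\[
\E\Big|\frac1J\sum_{j\le J}\big(\Gamma_{N_j}^k(0,t)-z_k(0,t)\Gamma_{N_j}^0(0,0)\big)\Big|^2\le\frac{C_k}J,\qquad k\ge0 .
\]
Along $J=l^2$ this bound is summable, so the average tends to zero a.s.

\emph{Step 2. Passing to the record.} Use Lemma \ref{Lread}, \eqref{XB}, the Gaussian tail bound and the Borel--Cantelli lemma. Almost surely, for $N=N_j$ with $j$ large,
\[
\|\widehat Z_N(r)-P_N^+Z(r)\|\le N^{-1/64}a_N\quad(r=0,t),\qquad\|P_N^+Z(t)\|\le a_N\log N,
\]
and $M_k(0,t)$ has norm at most $\log N$ on the span of $e_N,\dots,e_{2N}$. It follows that
\[
|\widehat\Gamma_N^k(0,t)-\Gamma_N^k(0,t)|+|\widehat\Gamma_N^0(0,0)-\Gamma_N^0(0,0)|\le CN^{-1/64}\log^2N .
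\]
This proves the first assertion of \eqref{key} for $s=0$.

\emph{Step 3. Restarting at time $s$.} Conditionally on $\FF_s$, the process $Y(s+\cdot)$ solves \eqref{eq} with the fixed datum $Y(s)$ and the Brownian motion $B(s+\cdot)-B(s)$. Its record is $h(s+\cdot)$. Moving the origin of time to $s$ multiplies $Z$ and $\widehat Z_N$ by $e^{sA}$ and conjugates $M_k$ by the same unitary operator. So $\Gamma_N^k$ and $\widehat\Gamma_N^k$ do not change. Steps 1 and 2, applied conditionally, give the first assertion of \eqref{key}. They also give $\widehat\Gamma_{N_j}^0(s,s)-\gamma_j\to0$ a.s., where
\[
\gamma_j=\Gamma_{N_j}^0(s,s)=\frac12\cdot\frac{N_j\|P_{N_j}Z(s)\|^2}{N_j\|P_{N_j}Z(s)\|^2+1}.
\]

Let $\bar\gamma_J$ be the mean of $\gamma_1,\dots,\gamma_J$. If $\bar\gamma_J\le\eta/2$, at least half of these numbers are at most $\eta$. By Fatou's lemma and Markov's inequality,
\[
\PP(\bar\gamma_{l^2}\to0)\le\liminf_{l\to\infty}\PP(\bar\gamma_{l^2}\le\eta/2)\le2\limsup_{j\to\infty}\PP(\gamma_j\le\eta).
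\]
By Lemma \ref{Lfill}, the right-hand side tends to zero with $\eta$. This is the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
We describe a procedure made of countably many Borel operations, and we assign the value $0$ to the map being defined wherever one of them is undefined. We use freely the Lusin--Souslin theorem: a continuous injection between separable Banach spaces has Borel range and Borel inverse.

Almost surely, \eqref{key} holds for all $k$ and all rationals $0<s<t<T$. Then
\begin{equation}\label{formula}
z_k(s,t)=\lim\frac{S_l^k(s,t)}{S_l^0(s,s)},
\end{equation}
where $l\to\infty$ through the indices for which $S_l^0(s,s)$ exceeds half of its upper limit.

\emph{The Brownian path.} For $k=0$, the right-hand side of \eqref{formula} depends on $h$ only. Letting $s\downarrow0$, we obtain $\mathcal E$ at rational times, and then on $[0,T]$ by continuity. Its continuous logarithm vanishing at $0$ is $\beta_0B(t)-\frac12\beta_0^2t$. The sums of the squares of its increments over the dyadic partitions of $[0,T]$ converge a.s.\ to $\beta_0^2T$. By \eqref{con2}, $\operatorname{Im}\beta_0>0$. This determines $\beta_0$, and then $B$.

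\emph{The profiles.} Now that $B$ is known, \eqref{formula} gives $z_k(s,t)$, and hence $\beta_k$, for each $k\ge1$. These numbers determine the cosine series of $b_3+ib_2$. This completes the definition of $\Phi$.

\emph{The state.} Take $\eps=1/4$. By Lemma \ref{LS}, the pair $(\OO,\mathcal Z)$ is a continuous function of $b\in H^1(I)^4$ with values in an $L^2$ space over the Wiener measure. It therefore has a version which is jointly Borel in $(b,B)$. Indeed, choose Borel approximations $b^{(l)}$ of $b$, taking countably many values, for which the $L^2$ error is at most $2^{-l}$, and take the pointwise limit. So $\OO$ and $\mathcal Z$ are a.s.\ equal to fixed Borel functions of $(\Phi(h),b_0,b_1)$.

By Theorem \ref{Th2}, $\OO$ is a.s.\ injective and $h=\OO Y_0$. The spectral theorem gives
\[
Y_0=\lim_{l\to\infty}(\OO^*\OO+l^{-1})^{-1}\OO^*h\quad\text{in }\HH_\eps .
\]
Finally, $Y(t)=e^{tA}\mathcal Z(t)Y_0$ for all $t\in[0,T]$. This defines $\Psi$. For \eqref{model} we have $b_0=0$ and $b_1=b_2'$, so $\Phi(h)$ supplies the two remaining arguments of $\Psi$.
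\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Let $\tau_R$ be the first time at which $\int_0^t\alpha^2dr=R$, with $\tau_R=T$ if there is none. Put $B^R(t)=B(t)+\sigma^{-1}\int_0^{t\wedge\tau_R}\alpha\,dr$. By Girsanov's theorem, $B^R$ is a Brownian motion under a probability equivalent to $\PP$. Let $Y^R$ solve \eqref{eq} with $b=(0,0,\sigma,0)$, datum $Y_0$ and noise $B^R$. By pathwise uniqueness, $Y^R=Y$ on $[0,\tau_R]$.

On $\{\tau_R=T\}$ the partial sums in \eqref{h} are thus the same for $Y$ and $Y^R$. Since $\PP(\tau_R=T)\to1$, those of $Y$ converge in probability in $L^2(0,T)$. This defines the record of $Y$, and it equals that of $Y^R$ on $\{\tau_R=T\}$. Apply Theorem \ref{Th1} to $Y^R$ and let $R\to\infty$.
\end{proof}

\section{Proof of the counterexamples (Theorem \ref{Th3})}\label{sec7}

\begin{proof}[Proof of Theorem \ref{Th3}]
(i) The phenomenon is that of Skorokhod's example of a linear equation without a bounded flow (see \cite[Section 4]{GP}), although here there is only one Brownian motion. Take $Y_0=e_n+e_{-n}$ with $n>0$. We have $Ge_{-n}=Ge_n$, $G_{-m,n}=-G_{mn}$, $\beta_0=i\sigma/2$, and $\beta_k=0$ for $k\ne0$. By \eqref{G1}, \eqref{G2} and dominated convergence,
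\[
\big\|Ge_{\pm n}-\tfrac{i\sigma}2(e_n-e_{-n})\big\|\to0 .
\]
Let $W_n(t)=\int_0^te^{-2i\mu_nr}dB(r)$, and let $w_n$ solve
\begin{equation}\label{wn}
dw_n=\tfrac{i\sigma}2\big(w_n\,dB+\overline{w_n}\,dW_n\big),\qquad w_n(0)=1 .
\end{equation}
By Gronwall's inequality, the martingale $Z-w_ne_n-\overline{w_n}e_{-n}$ tends to zero in mean square at time $T$. Lemma \ref{LI} and \eqref{h} then give
\begin{equation}\label{hn}
\|h_n\|_{L^2(0,T)}\le2\sqrt2\,\|w_n\|_{L^2(0,T)}+o(1)\quad\text{in probability}.
\end{equation}

The Gaussian martingales $(B,W_n)$ converge in law to $(B,W)$, where $W$ is a complex Brownian motion independent of $B$ with $\E|W(t)|^2=t$. When continuous martingales with uniformly bounded brackets converge in law, the solutions of an equation with Lipschitz coefficients driven by them converge jointly \cite{KP}. Hence $(B,w_n)\to(B,w)$ in law, where $w$ solves \eqref{wn} with $W$ in place of $W_n$. By It\^o's formula and L\'evy's characterization,
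\[
d|w|^2=\tfrac{\sigma}{\sqrt2}|w|^2dW'+\tfrac{\sigma^2}2|w|^2dt,
\]
where $W'$ is a real Brownian motion independent of $B$. So $|w|^2$ is a geometric Brownian motion independent of $B$. For every $E\in\FF_T^B$ and $\eta>0$ it follows that
\[
\liminf_{n\to\infty}\PP\big(E\cap\{\|w_n\|_{L^2}<\eta/4\}\big)\ge\PP(E)\,\PP(\|w\|_{L^2}<\eta/4),
\]
and the last factor is positive. For $E=\{\inf_n\|h_n\|_{L^2}>\eta\}$, the left-hand side is zero by \eqref{hn}. Thus $\PP(E)=0$ for all $\eta>0$.

(ii) Let $\varphi_j=\phi_j/\phi_j''(0)$ and $\lambda_j=\kappa_j^4$. The solution with datum $(\varphi_2,0)$ is $h(t)\varphi_2$, where
\[
dh_t+\lambda_2h\,dt=h\,dB,\qquad h(0)=1,\quad h_t(0)=0 .
\]
With $v(t)=B(t)-\lambda_2t$, this reads $h_t(t)=h(t)v(t)-\int_0^th_t(r)v(r)\,dr$. So $h$ depends continuously on $v\in C[0,T]$, and $h\equiv1$ for $v=0$. Hence $\PP(\min_{[0,T]}h>1/2)>0$.

For $0<\eta<1$ solve
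\[
du_t+\lambda_1u\,dt=u\,dB',\qquad dB'=dB+1_{\{t\le\tau\}}(\lambda_1-\lambda_2)\frac uh\,dt,\qquad u(0)=\eta,\quad u_t(0)=0,
\]
where $\tau$ is the first time at which $h\le1/2$ or $|u|\ge1$. The drift of $B'$ is bounded, uniformly in $\eta$. Thus $B'$ is a Brownian motion under an equivalent probability, and $\E\sup_{t\le T}u^2\le C\eta^2$. We fix $\eta$ so small that $\PP(\tau>T)>0$.

A direct substitution shows that, up to time $\tau$, the function $u\varphi_1+(h-u)\varphi_2$ solves \eqref{eq} with noise $B'$ and datum $(\eta\varphi_1+(1-\eta)\varphi_2,0)$. Its record is again $h$. A Borel function as in the statement would therefore take two different values at the same record on $\{\tau>T\}$, which is impossible.
\end{proof}

\end{document}
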